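\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Data}{\mathcal D}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\Uniform}{\operatorname{Uniform}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\sF}{\mathcal F}
\newcommand{\sS}{\mathcal S}
\newcommand{\sY}{\mathcal Y_n}
\newcommand{\sE}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax Bayesian Density Regression Using a Single Forest and the Proportional Hazards Stick-Breaking Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proportional hazards stick-breaking process (PHSBP), a prior for conditional distributions in which the covariates act through one real-valued function. Its marginals are Dirichlet processes that differ only in their concentration parameter, and for this reason it has been considered too rigid for density regression. We first show that PHSBP mixtures have every conditional density in their support. We then prove an oracle inequality for the posterior when the function is a sum of trees. With heavy-tailed, conditionally conjugate priors, the posterior adapts at the minimax rate, up to logarithms, to conditional densities that depend in an unknown way on $D$ unknown nonlinear indices. One forest therefore learns compositional structure of the kind associated with deep models. Finally, we find the exact price of the Dirichlet marginals: $D$ is replaced by $2D$ in the rate, and no prior on the function avoids this. With fixed log-gamma priors on the leaves, the worst-case rate is at best logarithmic.
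\end{abstract}

\section{Introduction}

Mixtures with covariate-dependent stick-breaking weights are a standard approach to Bayesian density regression \citep{maceachern,rodriguez}. Each stick is usually given its own random function of the covariates. This is the setting of the support theorems of \citet{barrientos} and the consistency theorems of \citet{pati}. It is natural to ask how much of this structure is needed.

\citet{alam} used the complementary log-log link to define a model at the opposite extreme. In their \emph{proportional hazards stick-breaking process} (PHSBP), the atoms are free of the covariates and all sticks share one function $r(x)$, which has a Bayesian additive regression trees (BART) prior. They showed that, given $r$, the random measure at $x$ is a Dirichlet process with concentration $e^{-r(x)}$ and a fixed base measure. They judged such dependence to be of little practical use and turned to a non-proportional version, the NPHSBP. They gave contraction rates for neither process and listed rates for the latter as an open problem.

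We show that one shared function is enough, and we determine how efficiently the posterior uses it. Our results are as follows.
\begin{itemize}
\item \textbf{Universality:} PHSBP mixtures have every conditional density in their support, for outcomes of any dimension (Theorem~\ref{thm:support}).

\item \textbf{Adaptation to compositional structure:} The ordinary posterior satisfies an oracle inequality (Theorem~\ref{thm:oracle}). Under heavy-tailed priors, the cost of partitioning the covariates is \emph{added to} the cost of describing the distinct outcome distributions. This gives near-minimax rates when the outcome depends on a few unknown indices, even if the indices involve many covariates (Theorem~\ref{thm:rate}).

\item \textbf{The price of light tails:} Under the stick prior that produces Dirichlet marginals, the number of indices is doubled in the exponent of the rate. The lower bound holds for essentially any prior on $r$. Fixed log-gamma leaf priors rule out polynomial rates altogether (Theorem~\ref{thm:lower}).
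\end{itemize}

Adaptive posterior rates for conditional densities are known for splines \citep{shenghosal}, normal mixtures \citep{noretspati}, orthogonal polynomials \citep{noretspetterson}, and forests that split on the outcome or on a latent variable \citep{li,orlandi}. Several of these results allow more smoothness in $x$ than ours do. Their exponents, however, are governed by the total number of relevant covariates. Compositional rates are known for neural networks \citep{sh20} and deep Gaussian processes \citep{finocchio} in regression, while the theory for BART covers sparse, additive and piecewise anisotropic functions \citep{jeong}. To our knowledge, rates of the compositional type below have not been obtained for a tree ensemble prior or a stick-breaking mixture.

Two earlier ideas enter our construction. Storing several coordinates in the digits of one number goes back to the superposition theorem of \citet{kolmogorov}; see \citet{sh21} for a modern treatment. The use of heavy tails to obtain adaptation is in the spirit of \citet{agapiou}. The new ingredients are an embedding of arbitrary mixtures in one proportional hazards stick, a sieve that places no bound on $r$, and a counting argument that limits what a given stretch of the stick can represent.

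Section~\ref{sec:review} reviews the model. Section~\ref{sec:flex} describes the embedding and the priors. Section~\ref{sec:rates} gives the rates, Section~\ref{sec:illustrations} works through two examples, and Section~\ref{sec:discussion} discusses what remains open. Proofs not given in the text are in the Web Appendix.

\section{Review of the Proportional Hazards Stick-Breaking Process}
\label{sec:review}

We observe independent pairs $\Data_n=(X_i,Y_i:i\le n)$, where $X_i\sim F_X$ on $[0,1]^P$ and $Y_i\in\R^q$ has conditional density $f_0(y\mid x)$. Given parameters $\gamma_1,\gamma_2,\ldots$, put $\Gamma_0=0$ and $\Gamma_k=\sum_{j\le k}e^{\gamma_j}$, and define
\[
\varpi_k(\rho)=\{1-\exp(-e^{\gamma_k+\rho})\}\prod_{j<k}\exp(-e^{\gamma_j+\rho})
=\exp(-e^\rho\Gamma_{k-1})-\exp(-e^\rho\Gamma_k).
\]
The PHSBP is the family $F_x=\sum_k\varpi_k\{r(x)\}\,\delta_{\zeta_k}$, where the atoms $\zeta_k$ are drawn independently from a base measure $H$. If the $\gamma_k$ are independent $\log\Gam(1,1)$ variables, then $F_x\sim\DP(e^{-r(x)},H)$ given $r$ \citep[Theorem 1]{alam}. We call this choice \emph{Dirichlet sticks}.

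\paragraph{The Mixture Model} Let $\phi_\sigma$ be the $\Normal(0,\sigma^2I_q)$ density and let $\phi=\phi_1$. We study
\begin{equation}
\label{eq:model}
f(y\mid x)=\Psi\{r(x),y\},\qquad \Psi(\rho,y)=\sum_{k=1}^\infty\varpi_k(\rho)\,\phi_\sigma(y-\zeta_k).
\end{equation}
In their applications, \citet{alam} also use component-specific variances and a second forest for the location of $Y$. We use a common bandwidth and no second forest, so that $r$ is the only route by which $x$ can affect $Y$.

\paragraph{The Forest} As in \citet{chipman}, $r(x)=\sum_{t=1}^T g(x;\mathcal T_t,\mathcal M_t)$. Here $\mathcal T_t$ is a binary tree with rules of the form $[x_j\le c]$, $\mathcal M_t$ lists its leaf values, and $g$ returns the value of the leaf containing $x$. The number of trees $T$ is fixed.

\paragraph{Distances} We use the integrated $L_1$ and Hellinger distances
\[
d(f,f_0)=\iint|f-f_0|\,dy\,F_X(dx),\qquad h^2(f,f_0)=\iint(\sqrt f-\sqrt{f_0})^2\,dy\,F_X(dx).
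\]

\section{Flexibility of Proportional Hazards Mixtures}
\label{sec:flex}

\subsection{Storing Many Mixtures on One Stick}

Set $\zeta(s)=\zeta_k$ for $s\in[\Gamma_{k-1},\Gamma_k)$. Then
\begin{equation}
\label{eq:integral}
\Psi(\rho,y)=\int_0^\infty\exp(\rho-se^\rho)\,\phi_\sigma\{y-\zeta(s)\}\,ds.
\end{equation}
An individual with $r(x)=\rho$ thus reads the atom found at an exponential time of order $e^{-\rho}$. Individuals whose values of $r$ are far apart read nearly disjoint parts of the stick, and these parts can hold unrelated distributions. The marginal law of $F_x$ does not reveal this. The next lemma quantifies it.

\begin{lemma}
\label{lem:encode}
Let $0<\delta\le1/4$, $\Delta=2\log(1/\delta)$ and $R=(m+1)\Delta$. For $z=0,\ldots,m-1$, let $(w_{z1},\ldots,w_{zJ})$ be a probability vector with entries at least $\delta$, and put $k(z,j)=(m-1-z)J+j$. There are intervals $I_1,\ldots,I_{mJ}\subset[-R,0]$ of length $\delta^2$ such that, if $\gamma_k\in I_k$ for all $k\le mJ$, then
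\[
\varpi_{k(z,j)}(\rho)\ge e^{-4\delta}w_{zj}\qquad\text{for all } z,j \text{ and all }\rho\in(z+1)\Delta+[0,\delta^2].
\]
\end{lemma}

\subsection{Priors and Their Support}

Storing $m$ mixtures requires parameters of size about $m$. The tails of the prior therefore matter, and we keep track of them.

\paragraph{Condition P} The forest, the sticks, the atoms and $\sigma$ are independent, and the following hold.
\begin{enumerate}
\item[(P1)] The trees are independent branching processes. A node of depth $i\ge0$ splits with probability $p_i$, where $\nu^{i+1}\le p_i\le1-\nu$ for some $\nu>0$, and $\limsup_i p_i<1/2$. Each rule independently draws a uniform coordinate, a \emph{level} $l\ge1$ with probability $2^{-l}$, and a cutpoint uniformly from the odd multiples of $2^{-l}$ in $(0,1)$. Empty leaves are allowed.
\item[(P2)] Given the trees, the leaf values have a joint density that is bounded away from zero on compact sets.
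\item[(P3)] The $\gamma_k$ are iid with a density that is bounded away from zero on compact sets, and $\E\exp(se^{\gamma_1})<\infty$ for some $s>0$.
\item[(P4)] The atoms are iid from $H=\Normal(0,\sigma_0^2I_q)$, and $\sigma^{-q}$ has a gamma distribution.
\end{enumerate}
The prior has \emph{tail indices} $(\kappa,\lambda)\in[0,\infty)^2$ if there is a constant $C$ such that, for all $R\ge2$:
\begin{itemize}
\item the density of $\gamma_1$ is at least $\exp(-CR^\kappa\log R)$ on $[-R,0]$;
\item given trees with $L$ leaves in total, the density of the leaf values is at least $\exp(-CLR^\lambda\log R)$ on $[0,R]^L$.
\end{itemize}
The usual choice $p_i=0.95(1+i)^{-2}$ satisfies (P1). Dirichlet sticks have $\kappa=1$ and normal leaves have $\lambda=2$. Fixed log-gamma leaves satisfy (P2) but have no finite index, because their right tail is doubly exponential.

\paragraph{Prior Specification} Both indices are zero under the following \emph{heavy-tailed prior}:
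\begin{equation}
\label{eq:heavy}
\begin{aligned}
\gamma_k\mid a_k&\sim\log\Gam(a_k,1), & a_k&\stackrel{\text{iid}}{\sim}\Uniform(0,1),\\
\text{leaf values}\mid a,b&\stackrel{\text{iid}}{\sim}\log\Gam(a,b),\qquad & a&\sim\Uniform(0,1),\quad \log b\sim\operatorname{Cauchy},
\end{aligned}
\end{equation}
with independent hyperparameters. To check this, restrict the shapes to $[1/(2R),1/R]$ and $\log b$ to $[-R-1,-R]$. Each restriction has probability at least of order $R^{-2}$. The conditional densities are then at least of order $1/R$ on the required intervals.

\paragraph{Inference Via Gibbs Sampling} Given the hyperparameters, all the priors in \eqref{eq:heavy} are log-gamma. The conjugate updates of \citet{alam} for the trees and sticks, with one truncated exponential variable per observation, therefore still apply. Each hyperparameter adds a one-dimensional update.

\medskip
Our first theorem needs no tail condition, so it covers Dirichlet sticks with log-gamma leaves.

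\begin{theorem}
\label{thm:support}
Under Condition P, $\Pi\{d(f,f_0)<\epsilon\}>0$ for every $F_X$, every conditional density $f_0$ and every $\epsilon>0$.
\end{theorem}

\begin{proof}
By martingale convergence, the $F_X$-averages of $f_0$ over dyadic cubes converge to $f_0$ in $d$. Fix a fine partition and label its cubes by $z(x)\in\{0,\ldots,m-1\}$. Approximate the $m$ averages in $L_1$ by finite normal mixtures with positive weights, a common bandwidth and a common number of components. This gives $\tilde f(y\mid x)=\sum_jw_{z(x)j}\phi_{\sigma_*}(y-\zeta^*_{z(x)j})$ with $d(\tilde f,f_0)<\epsilon/2$.

Take $\delta$ small. With positive probability the following hold together: the first tree generates the partition; $r(x)\in\{z(x)+1\}\Delta+[0,\delta^2]$ for all $x$; the sticks lie in the intervals of Lemma~\ref{lem:encode}; and $(\zeta_{k(z,j)},\sigma)$ is within $\delta$ of $(\zeta^*_{zj},\sigma_*)$ for all $z,j$. Then $f\ge e^{-4\delta}f'$, where $f'$ is $\tilde f$ with its atoms and bandwidth so perturbed. Hence $d(f,f')\le8\delta$, and $d(f',\tilde f)\to0$ uniformly as $\delta\to0$.
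\end{proof}

\section{Rates of Posterior Contraction}
\label{sec:rates}

We begin with an oracle inequality that assumes no smoothness. A \emph{code with $L$ leaves and $m$ labels} is a sum $z(x)$ of $T$ trees with dyadic cutpoints and $L$ leaves in total, such that all leaf values and all values of $z$ lie in $\{0,\ldots,m-1\}$. Throughout, $B\ge2$ is a constant and $\sY=[-\log n,\log n]^q$. The dimension $P$ may grow with $n$, provided that $\log P\le B\log n$.

\begin{theorem}
\label{thm:oracle}
Assume Condition P with tail indices $(\kappa,\lambda)$. Let $f_0$ and $F_X$, which may depend on $n$, satisfy $f_0\le B$ and $\E e^{|Y|^2/B}\le B$. Suppose that for each large $n$ there are
\begin{itemize}
\item a code $z$ with $L$ leaves and $m$ labels, whose depths and levels are at most $B\log n$, and
\item a bandwidth $\sigma_*\le1$ and probability measures $Q_0,\ldots,Q_{m-1}$ on $\sY$,
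\end{itemize}
such that $f_*(\cdot\mid x)=Q_{z(x)}*\phi_{\sigma_*}$ satisfies
\begin{equation}
\label{eq:oracle}
h(f_*,f_0)\le\epsilon_n\qquad\text{and}\qquad L\,m^\lambda+m^{1+\kappa}\sigma_*^{-q}\le n\epsilon_n^2 .
\end{equation}
Then $\E\,\Pi\{d(f,f_0)>\epsilon_n(\log n)^K\mid\Data_n\}\to0$ for a constant $K$ depending only on $(q,\kappa,\lambda)$.
\end{theorem}

When $\kappa=\lambda=0$, the cost in \eqref{eq:oracle} is a parameter count: one parameter for each leaf, and $\sigma_*^{-q}$ for each label. The number of labels can be far smaller than the number of cells cut out by the trees. The following class takes advantage of this.

\paragraph{Assumption F} We have $f_0(y\mid x)=\phi(y)\,\psi\{y,u(x)\}$, where $u:[0,1]^P\to[0,1]^D$ and the following hold.
\begin{enumerate}
\item[(F1)] For each $u\in[0,1]^D$, the function $\phi\,\psi(\cdot,u)$ is a density, $\psi(\cdot,u)\ge1/B$, and $\psi(\cdot,u)$ has $\beta$-H\"older norm at most $B$ on $\R^q$. Also $|\psi(y,u)-\psi(y,u')|\le B|u-u'|^\alpha$. Here $\beta>0$ and $\alpha\in(0,1]$.
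\item[(F2)] There are disjoint nonempty sets $A_1,\ldots,A_D\subset\{1,\ldots,T\}$ such that $u_j=\sum_{t\in A_j}v_t$. Each $v_t$ is nonnegative, depends on at most $d_t\ge1$ unknown coordinates, and is $\alpha_t$-H\"older with constant $B$, where $\alpha_t\in(0,1]$.
\end{enumerate}
The H\"older norm is the maximum of the supremum norms of the derivatives of order less than $\beta$ (including order zero) and the H\"older constants of the highest of them. Let $\sF$ be the class of all such $f_0$, and define
\[
d^*=\max_t\frac{d_t}{\alpha_t},\qquad
\sE(\kappa,\lambda)=\max\left\{\frac{d^*+\lambda D}{\alpha},\ \frac{(1+\kappa)D}{\alpha}+\frac q\beta\right\}.
\]

\begin{theorem}
\label{thm:rate}
\textup{(i)} Under Condition P with tail indices $(\kappa,\lambda)$, there is a constant $K$ such that
\[
\sup_{F_X}\ \sup_{f_0\in\sF}\ \E\,\Pi\left\{d(f,f_0)>n^{-1/\{2+\sE(\kappa,\lambda)\}}(\log n)^K\ \middle|\ \Data_n\right\}\to0 .
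\]
\textup{(ii)} Let $F_X$ be uniform and $P\ge\max(D,\max_td_t)$. There is $c>0$ such that, for large $n$, every possibly randomized estimator $\hat f$ satisfies
\[
\sup_{f_0\in\sF}\Pr\left\{d(\hat f,f_0)\ge c\,n^{-1/\{2+\sE(0,0)\}}\right\}\ge\frac12 .
\]
In particular, the posterior under \eqref{eq:heavy} is minimax over $\sF$ up to a logarithmic factor.
\end{theorem}

\begin{remark}
The prior \eqref{eq:heavy} does not use $n$, $D$, the smoothness parameters or the relevant coordinates. It needs only as many trees as there are functions $v_t$. The normal envelope in (F1) keeps the approximation argument short and is not required by Theorem~\ref{thm:oracle}.
\end{remark}

The next theorem shows that the factor $1+\kappa$ cannot be improved.

\begin{theorem}
\label{thm:lower}
Let $F_X$ be uniform and $P\ge D$. Assume \textup{(P3)} and \textup{(P4)}, with $r$, the sticks, the atoms and $\sigma$ independent.
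\begin{enumerate}
\item[\textup{(i)}] Suppose that $\Pr(\gamma_1\le-R)\le\exp(-c_0R^\kappa)$ for some $c_0,\kappa>0$ and all $R\ge1$. Let $r$ have any prior on measurable functions, possibly depending on $n$, with $\Pi(\inf r\ge-B')\ge1/B'$ for a constant $B'$. Put
\[
\epsilon_n=n^{-1/\{2+(1+\kappa)D/\alpha+q/\beta\}}(\log n)^{-2-2\kappa}.
\]
\item[\textup{(ii)}] Alternatively, let the trees satisfy \textup{(P1)} and have iid $\log\Gam(a,b)$ leaves with $a,b$ fixed. Put $\epsilon_n=(\log n)^{-s}$ for any $s>\alpha/D$.
\end{enumerate}
In either case there are $c>0$ and $f_{0,n}\in\sF$ such that, for data drawn from $f_{0,n}$,
\[
\E\,\Pi\{d(f,f_{0,n})\le c\,\epsilon_n\mid\Data_n\}\to0 .
\]
\end{theorem}

Take Dirichlet sticks and the leaf prior in \eqref{eq:heavy}. A draw from the posterior is a randomized estimator, so Theorems~\ref{thm:rate} and~\ref{thm:lower} together determine the worst-case contraction rate over $\sF$. Up to logarithms it is
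\[
n^{-1/(2+d^*/\alpha)}+n^{-1/(2+2D/\alpha+q/\beta)},
\]
which is the minimax rate with $D$ replaced by $2D$. The reason is that about $m\approx\epsilon^{-D/\alpha}$ mixtures must be stored. Their sticks must have $\gamma_k$ of order $-m$, and under Dirichlet sticks each such stick costs order $m$ in log prior probability.

\begin{remark}
Consider an NPHSBP in which each rule splits on the component index with a fixed probability less than one. Restricting $L$ rules to split on covariates costs $e^{-O(L)}$ in prior mass, so Lemma~\ref{lem:evidence} holds for this prior too. The upper bounds in Theorems~\ref{thm:oracle} and~\ref{thm:rate} then hold for its fractional posterior with any power $\vartheta\in(0,1)$, because $\E\prod_i(f/f_0)^\vartheta(Y_i\mid X_i)\le e^{-c_\vartheta n\,d^2(f,f_0)}$ removes the need for a sieve. We do not treat the ordinary NPHSBP posterior.
\end{remark}

\section{Illustrations}
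\label{sec:illustrations}

We evaluate the rates in two examples with $q=1$, $\beta=2$, $\alpha=1$ and $D=2$. The outcome follows an unknown two-parameter family, and both parameters are unknown functions of $x$.

\paragraph{Additive Indices.} Let each index be a sum of ten Lipschitz functions of one covariate, with twenty relevant covariates in all, and let $T\ge20$. The density may have interactions of every order among these covariates. A bound that uses only sparsity and smoothness gives the rate $n^{-2/45}$. Table~\ref{tab:rates} gives the rates for the PHSBP.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Sticks & Leaves & Worst-case rate & Status\\
\midrule
Heavy-tailed & Heavy-tailed & $n^{-2/9}$ & exact, minimax\\
Dirichlet & Heavy-tailed & $n^{-2/13}$ & exact\\
Dirichlet & Normal & between $n^{-2/13}$ and $n^{-1/7}$ & lower and upper bounds\\
Dirichlet & Fixed log-gamma & no faster than $(\log n)^{-s}$, $s>1/2$ & lower bound\\
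\bottomrule
\end{tabular}
\caption{Posterior contraction with two additive indices. Logarithmic factors are omitted from the polynomial rates.}
\label{tab:rates}
\end{table}

\paragraph{Indices With Interactions.} Now let each index be an arbitrary Lipschitz function of five covariates. Then $\sE(0,0)=\sE(1,0)=5$. With heavy-tailed leaves, even Dirichlet sticks attain the minimax rate $n^{-1/7}$. This is also the rate for a Lipschitz mean function of five covariates, so learning the whole conditional density costs only logarithmic factors more.

\section{Discussion}
\label{sec:discussion}

The proportional hazards restriction places no limit on what a stick-breaking mixture can approximate. Over the classes studied here it also costs nothing in rate, apart from logarithms, once the tails of the prior are heavy enough. The stick supplies an unknown outer function and the sum of trees supplies its argument, which is why the model adapts to compositions.

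Several questions remain. The logarithmic factors have not been optimized, and the exact exponent for normal leaves is not known in general. Our trees are piecewise constant, so we obtain no gain from smoothness above one in $x$. The lower bounds do not cover models with an additional location forest. Finally, our results concern the posterior and say nothing about the mixing of a sampler. The configurations in Lemma~\ref{lem:encode} are widely separated, and efficient computation may require moves that insert or exchange whole blocks of the stick.

\clearpage
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}
\begin{center}\Large Web Appendix\end{center}

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may change between occurrences. They depend only on $q$, $T$, the prior, and the constants in the assumptions. We write $\Lambda_n(f)=\prod_if(Y_i\mid X_i)/f_0(Y_i\mid X_i)$.

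\section{Proof of Theorem~\ref{thm:oracle}}

We follow the testing approach of \citet{ggv}. Its first ingredient is a lower bound on the marginal likelihood.

\begin{lemma}
\label{lem:evidence}
Under the assumptions of Theorem~\ref{thm:oracle} with $\epsilon_n\le1$, there is $K_1=K_1(q,\kappa,\lambda)\ge2$ such that the following holds for $M=n\epsilon_n^2(\log n)^{K_1}$. There is a set of parameters with prior mass at least $e^{-M/2}$ on which $\inf\Lambda_n(f)\ge e^{-M/2}$ with probability tending to one.
\end{lemma}

The sieve needs more care. Under heavy tails, polynomial bounds on $r$ fail with a probability that is too large to neglect. Moreover, when $r(x)$ is very negative, about $e^{-r(x)}$ components share the weight. We handle positive, moderately negative and very negative values of $r$ separately, using the next two lemmas.

\begin{lemma}
\label{lem:count}
\textup{(i)} For affine functions $\ell_1,\ldots,\ell_S$ on $\R^k$, the vector $(1\{\ell_i(w)\ge0\})_{i\le S}$ takes at most $(S+1)^k$ values as $w$ varies.

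\textup{(ii)} Let $U/\eta\ge3$. The functions that are holomorphic and bounded by $U$ on the unit polydisc of $\mathbb C^k$ can be partitioned into at most $\exp\{C_k\log^{k+1}(U/\eta)\}$ classes, each of diameter at most $\eta$ in the supremum norm on $[-1/2,1/2]^k$.
\end{lemma}

\begin{lemma}
\label{lem:lln}
Assume \textup{(P3)}, with iid atoms independent of the sticks. For each $a>0$ there is $C_a$ such that, for every measurable $\chi$ with $|\chi|\le1$,
\[
\Pi\left\{\sup_{\rho\le-C_a\log n}\Big|\sum_k\varpi_k(\rho)\chi(\zeta_k)-\int\chi\,dH\Big|>n^{-a}\right\}\le e^{-n^2}.
\]
\end{lemma}

These yield the following sieve.

\begin{lemma}
\label{lem:sieve}
Assume Condition P and let $(\log n)^2\le M\le n$. There are $K_2=K_2(q)$ and a set $\sS$ with $\Pi(\sS^c)\le e^{-2M}$ that can be partitioned into at most $\exp\{M(\log n)^{K_2}\}$ classes, within each of which
\[
\sup_x\int_{\sY}|f(y\mid x)-f'(y\mid x)|\,dy\le C/n .
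\]
\end{lemma}

To prove the theorem, take $M$ from Lemma~\ref{lem:evidence} and put $\eta^2=M(\log n)^{K_2+1}/n$. Then $\eta=\epsilon_n(\log n)^K$ with $K=(K_1+K_2+1)/2$. We may assume $M\le n$, since otherwise $\eta>2$ and there is nothing to prove. Write $P_f$ for the joint law of $(X,Y)$ under $f$.

Consider a class of $\sS$ that contains some $f_1$ with $d(f_1,f_0)>\eta$, and let
\[
W=\{(x,y):y\in\sY,\ f_0(y\mid x)>f_1(y\mid x)\}.
\]
For every $f$ in this class,
\[
P_{f_0}(W)-P_f(W)\ge\eta/2-P_{f_0}(Y\notin\sY)-C/n\ge\eta/4,
\]
because $P_{f_0}(Y\notin\sY)\le Be^{-(\log n)^2/B}$. Reject $f_0$ if the empirical frequency of $W$ is at most $P_{f_0}(W)-\eta/8$. By Hoeffding's inequality, both error probabilities are at most $e^{-n\eta^2/32}$. Let $\Phi$ be the maximum of these tests over the classes. Then $\E\Phi\to0$.

By Lemma~\ref{lem:evidence}, $\int\Lambda_n\,d\Pi\ge e^{-M}$ with probability tending to one. Fubini's theorem now gives
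\[
\E\,\Pi\{d(f,f_0)>\eta\mid\Data_n\}\le o(1)+\E\Phi+e^M\{\Pi(\sS^c)+e^{-n\eta^2/32}\}\to0 .
\]
This completes the proof.

\section{Proof of Theorem~\ref{thm:rate}}

For part (i), put $\epsilon=n^{-1/\{2+\sE(\kappa,\lambda)\}}$. We verify \eqref{eq:oracle} with $\epsilon_n=C\epsilon$. The remaining assumptions of Theorem~\ref{thm:oracle} hold after enlarging $B$. Uniformity follows because that theorem allows $f_0$ and $F_X$ to vary with $n$.

\paragraph{The Code.} Let $S=\lceil\epsilon^{-1/\alpha}\rceil$. Let tree $t$ divide the coordinates relevant to $v_t$ into dyadic cubes with side between $S^{-1/\alpha_t}/2$ and $S^{-1/\alpha_t}$. On each cube let $i_t$ be the integer part of $S\inf v_t$, so that $0\le v_t-i_t/S\le C/S$. Define
\[
z_j(x)=\sum_{t\in A_j}i_t(x)\in\{0,\ldots,S\},\qquad z(x)=\sum_{j=1}^D(S+1)^{j-1}z_j(x).
\]
Unused trees have one leaf, with value zero. Then $z$ is a code with $L\le C\epsilon^{-d^*/\alpha}$ leaves and $m=(S+1)^D\le C\epsilon^{-D/\alpha}$ labels. Its depths and levels are $O(\log n)$. The base-$(S+1)$ digits of a label $z$ determine the point $u^z=(z_1,\ldots,z_D)/S$, and
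\begin{equation}
\label{eq:quant}
\sup_{x,y}|\psi\{y,u(x)\}-\psi(y,u^{z(x)})|\le C\epsilon .
\end{equation}

\paragraph{The Mixtures.} We use a form of the iterated bias correction of \citet{kruijer}. Let $\sigma_*=\epsilon^{1/\beta}$ and $s^2=\sigma_*^2/(1-\sigma_*^2)$, and let $\mathcal K$ denote convolution with $\phi_s$. Fix an integer $p>\beta/2$. With $\psi_z=\psi(\cdot,u^z)$, put $w_z=\sum_{i<p}(I-\mathcal K)^i\psi_z$. Then $\mathcal Kw_z=\psi_z-(I-\mathcal K)^p\psi_z$.

The operator $(I-\mathcal K)^p$ is convolution with a signed measure whose Fourier transform is $(1-e^{-s^2|\xi|^2/2})^p$. This measure annihilates polynomials of degree less than $2p$, and its absolute moment of order $\beta$ is $Cs^\beta$. Taylor's theorem gives $\|\mathcal Kw_z-\psi_z\|_\infty\le C\epsilon$. Similarly $\|w_z-\psi_z\|_\infty\le Cs^{\min(\beta,1)}$, so $w_z$ is positive and bounded.

Let $Q'_z$ be the measure with density $\phi_{\sqrt{1-\sigma_*^2}}(\zeta)\,w_z\{\zeta/(1-\sigma_*^2)\}$. Completing the square shows that $Q'_z*\phi_{\sigma_*}=\phi\,\mathcal Kw_z$. Thus $Q'_z$ has total mass $1+O(\epsilon)$, and its mass outside $\sY$ is $o(1/n)$. Let $Q_z$ be its normalized restriction to $\sY$. Since $\psi\ge1/B$, these bounds and \eqref{eq:quant} give $h(f_*,f_0)\le C\epsilon$. Finally,
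\[
Lm^\lambda+m^{1+\kappa}\sigma_*^{-q}\le C\epsilon^{-\sE(\kappa,\lambda)}=Cn\epsilon^2 .
\]
This proves part (i).

\paragraph{The Minimax Bound.} We use two standard facts \citep[Chapter 2]{tsybakov}. The Varshamov--Gilbert lemma gives, for $k\ge8$, at least $2^{k/8}$ binary vectors of length $k$ with pairwise Hamming distances at least $k/8$. Fano's inequality shows that, among $N\ge16$ distributions with pairwise Kullback--Leibler divergences at most $(\log N)/4$, every decision rule errs with probability at least $1/2$ under one of them.

For small $\epsilon$, divide $[0,1]^D$ into $m=\lceil\epsilon^{-1/\alpha}\rceil^D$ equal cubes and $[0,1]^q$ into $J=\lceil\epsilon^{-1/\beta}\rceil^q$ equal cubes. By rescaling fixed smooth functions, choose
\begin{itemize}
\item $\varphi_i$, supported in the $i$th cube of $[0,1]^D$, with $0\le\varphi_i\le1$ and $\varphi_i=1$ on the concentric cube of half the side;
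\item $\xi_l$, supported in the $l$th cube of $[0,1]^q$, with $|\xi_l|\le1$, $\int\xi_l=0$ and $\int\xi_l^2=c_\xi/J$.
\end{itemize}
For $\omega\in\{-1,1\}^{m\times J}$ put
\begin{equation}
\label{eq:family}
f_\omega(y\mid x)=\phi(y)+\theta\epsilon\sum_{i,l}\omega_{il}\,\varphi_i(x_1,\ldots,x_D)\,\xi_l(y).
\end{equation}
If the constant $\theta$ is small, then $f_\omega\in\sF$ with $u_j(x)=x_j$. On a Varshamov--Gilbert set, these densities are $c\theta\epsilon$-separated in $d$, and the $n$-sample divergences are at most $C\theta^2n\epsilon^2$. For $\epsilon=n^{-1/(2+D/\alpha+q/\beta)}$ we have $n\epsilon^2\le mJ$, so Fano's inequality applies when $\theta$ is small.

For the other term, choose $t$ with $d_t/\alpha_t=d^*$, say $t\in A_j$, and put $\epsilon=n^{-1/(2+d^*/\alpha)}$. Take $\psi(y,u)=1+\theta u_j^\alpha\sin y_1$ and $v_t=\theta\epsilon^{1/\alpha}\sum_i\omega_i\varphi_i$ with $\omega_i\in\{0,1\}$. Here the bumps $\varphi_i$ sit on a grid of $\lceil\epsilon^{-1/(\alpha\alpha_t)}\rceil^{d_t}\ge n\epsilon^2$ cubes in $[0,1]^{d_t}$. Set the other functions $v_{t'}$ to zero. For small $\theta$ these densities lie in $\sF$. On a Varshamov--Gilbert set they are $c\theta^{1+\alpha}\epsilon$-separated, with divergences at most $C\theta^2n\epsilon^2$. Fano's inequality applies again, which proves part (ii).

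\section{Proof of Theorem~\ref{thm:lower}}

We find a member of \eqref{eq:family} whose neighborhood has very small prior mass. We then compare this mass with the marginal likelihood, as in \citet{castillo}. Use \eqref{eq:family} with $\epsilon=\epsilon_n$, and put $\ell=\log(1/\epsilon)$. Define vectors in $\R^J$ by
\[
\chi_l(\zeta)=\int\xi_l(y)\phi_\sigma(y-\zeta)\,dy,\qquad
V(\rho)=\sum_k\varpi_k(\rho)\chi(\zeta_k)-\Big(\int\xi_l\phi\Big)_{l\le J}.
\]
Apply Lemma~\ref{lem:lln} to each $\chi_l$, conditionally on $\sigma$. This gives $A\le C\log n$ and an event $\sS_0$, with $\Pi(\sS_0^c)\le Je^{-n^2}$, on which
\begin{equation}
\label{eq:flat}
|V(\rho)-V(-A)|_1\le\epsilon^2\qquad\text{for all }\rho\le-A .
\end{equation}

\begin{lemma}
\label{lem:capacity}
Let $R\ge1$ and $1\le N\le mJ$. Consider all arrays $\{V(\rho_1),\ldots,V(\rho_m)\}$ arising from parameters in $\sS_0$ and real numbers $\rho_i$ for which either $\Gamma_N\ge e^{-R}$ or $\max_i\rho_i\le R$. These arrays can be partitioned into classes of diameter at most $C\epsilon^2$ in the norm $\max_i|\cdot|_1$, with the logarithm of the number of classes at most
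\begin{equation}
\label{eq:capacity}
C\left\{(A+R+\ell)J\ell^2+(m+N)\ell+m\log(A+R+\ell)\right\}.
\end{equation}
\end{lemma}

\paragraph{A Set of High Prior Mass.} In case (i), take $R=m/\ell^3$, $N=\lfloor mJ/\ell^2\rfloor$ and $\sS=\sS_0\cap\{\Gamma_N\ge e^{-R}\}$. If $\Gamma_N<e^{-R}$, then each of the first $N$ sticks has $\gamma_k<-R$. Hence $\Pi(\sS^c)\le Je^{-n^2}+\exp(-c_0NR^\kappa)$. By the choice of $\epsilon$,
\[
NR^\kappa\ge c\,\epsilon^{-(1+\kappa)D/\alpha-q/\beta}\,\ell^{-2-3\kappa}\ge c\,n\epsilon^2(\log n)^{2}.
\]

In case (ii), take $R=3T\log n$, $N=1$ and $\sS=\sS_0\cap\{\sup r\le R\}$. The expected number of leaves is finite by (P1), and each leaf exceeds $3\log n$ with probability at most $Ce^{-bn^3/2}$. In both cases, therefore,
\begin{equation}
\label{eq:smallmass}
\Pi(\sS^c)\le\exp(-n\epsilon^2\log n).
\end{equation}

In both cases \eqref{eq:capacity} is $o(mJ)$. In case (i) this holds because $m$ and $J$ grow polynomially in $n$ and $\ell\asymp\log n$. In case (ii) it holds because $m\ge(\log n)^{sD/\alpha}$ with $sD/\alpha>1$, $J$ is of the order of a positive power of $\log n$, and $\ell\asymp\log\log n$.

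\paragraph{A Density That $\sS$ Cannot Approximate.} Put $\tau=\theta c_\xi\epsilon$. Suppose that a parameter in $\sS$ satisfies $d(f,f_\omega)\le2^{-D}\tau/16$. Each of the $m$ inner cubes has $F_X$-mass $2^{-D}/m$. We can therefore choose a point $x^{(i)}$ over the $i$th inner cube, for each $i$, so that
\[
\sum_i\|f(\cdot\mid x^{(i)})-f_\omega(\cdot\mid x^{(i)})\|_1\le m\tau/16 .
\]
Integrate against the $\xi_l$ and use $\sum_l|\xi_l|\le1$. With $\rho_i=r(x^{(i)})$, this gives
\[
\sum_i|V(\rho_i)-\tau\omega_{i\cdot}/J|_1\le m\tau/16 .
\]
For distinct members of a Varshamov--Gilbert set, the arrays $\tau\omega/J$ are at least $m\tau/4$ apart in $\ell_1$. Since $C\epsilon^2<\tau/8$, a class in Lemma~\ref{lem:capacity} can approximate at most one member in this way. There are $e^{o(mJ)}$ classes and at least $2^{mJ/8}$ members. Hence some $\omega$ satisfies
\[
\{d(f,f_\omega)\le2^{-D}\tau/16\}\subset\sS^c .
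\]
We take $f_{0,n}=f_\omega$.

\paragraph{The Marginal Likelihood.} Since $|f_\omega/\phi-1|\le C\epsilon$, the variable $\log(f_\omega/\phi)$ has mean and second moment $O(\epsilon^2)$ under $f_\omega$. By Chebyshev's inequality, $\Lambda_n(\phi)\ge e^{-Cn\epsilon^2}$ with probability tending to one.

Consider the prior event on which $\inf r\ge-B'$, $\sigma\in[1,1+1/n]$, and $\gamma_k\in[-1,0]$ and $|\zeta_k|\le n^{-2}$ for all $k\le(\log n)^2$. In case (ii), any fixed $B'$ will do. This event has mass at least $e^{-C(\log n)^3}$. On it, these components carry weight at least $1-1/n$ at every $x$, so $f(y\mid x)\ge e^{-C/n}\phi(y)$ for $y\in\sY$.

All $Y_i$ lie in $\sY$ with probability tending to one, and $(\log n)^3=o(n\epsilon^2)$. Hence $\int\Lambda_n\,d\Pi\ge e^{-Cn\epsilon^2}$ with probability tending to one. By \eqref{eq:smallmass},
\[
\E\,\Pi(\sS^c\mid\Data_n)\le o(1)+e^{Cn\epsilon^2}\Pi(\sS^c)\to0 .
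\]
This completes the proof.

\section{Proofs of Lemmas}

We first record some properties of the weights. Direct integration gives
\begin{equation}
\label{eq:kernel}
\int_0^\infty|e^{\rho-se^\rho}|\,ds=\frac1{\cos(\operatorname{Im}\rho)}\le2\quad(|\operatorname{Im}\rho|\le1),\qquad
\int_0^\infty|\partial_\rho e^{\rho-se^\rho}|\,ds=\frac2e\quad(\rho\in\R).
\end{equation}
By \eqref{eq:integral}, the map $\rho\mapsto\Psi(\rho,\cdot)$ is therefore 1-Lipschitz into $L_1$. With $G(w)=1-\exp(-e^w)$ we also have
\begin{equation}
\label{eq:gumbel}
\varpi_k(\rho)=G(\rho+\log\Gamma_k)-G(\rho+\log\Gamma_{k-1}),\qquad\sum_{k>N}\varpi_k(\rho)=\exp(-e^\rho\Gamma_N).
\end{equation}
The function $G$ is 1-Lipschitz, and outside $[-A,A]$ it is within $e^{-A}$ of its limits.

\paragraph{Proof of Lemma~\ref{lem:encode}.} Put $S_{zj}=1-(1-\delta)\sum_{i\le j}w_{zi}$ and $e_{zj}=\log(S_{z,j-1}/S_{zj})$. Then $e_{zj}\ge(1-\delta)w_{zj}\ge\delta/2$ and $\sum_je_{zj}=\log(1/\delta)$. Define
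\[
I_{k(z,j)}=\log e_{zj}-(z+1)\Delta+[0,\delta^2].
\]
The bounds on $e_{zj}$ show that this interval lies in $[-R,0]$.

Fix $z$ and $\rho\in(z+1)\Delta+[0,\delta^2]$. The hazard $e^{\gamma_k+\rho}$ at $k=k(z',i)$ lies between $\delta^{2(z'-z)}e_{z'i}$ and $e^{2\delta^2}$ times that number. The blocks preceding block $z$ are those with $z'>z$. The total hazard before $k(z,j)$ is thus at most
\[
e^{2\delta^2}\left\{\frac{\delta^2\log(1/\delta)}{1-\delta^2}+\log\frac1{S_{z,j-1}}\right\}\le\log\frac1{S_{z,j-1}}+2\delta .
\]
Here we used $S_{z,j-1}\ge\delta$, $e^{2\delta^2}\le1+3\delta^2$ and $\delta\log(1/\delta)\le1/e$. Consequently
\[
\varpi_{k(z,j)}(\rho)\ge e^{-2\delta}S_{z,j-1}(1-e^{-e_{zj}})=e^{-2\delta}(1-\delta)w_{zj}\ge e^{-4\delta}w_{zj}.
\]

\paragraph{Proof of Lemma~\ref{lem:evidence}.} By \eqref{eq:oracle}, $n\epsilon_n^2\ge1$ and $L,m,\sigma_*^{-q}\le n$.

\emph{Discretization.} We match moments as in \citet{gv07}. Divide $\sY$ into $\lceil2\log n/\sigma_*\rceil^q$ equal cubes and let $p=\lceil\log n\rceil$. By Carath\'eodory's theorem, the restriction of $Q_z$ to a cube has the same moments of degree less than $p$ as some measure on the closed cube with at most $p^q+1$ atoms. Expand $\phi_{\sigma_*}(\cdot-\zeta)$ in $\zeta$ about the center of the cube. The $p$th derivative of $\phi$ in a unit direction has $L_1$ norm at most $\sqrt{p!}$, so the remainder has $L_1$ norm at most $q^{p/2}/\sqrt{p!}\le n^{-2}$. The replacement therefore changes $Q_z*\phi_{\sigma_*}$ by at most $2n^{-2}$ in $L_1$.

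Add the centers of the cubes to each list of atoms, and repeat atoms so that all lists have a common length $J\le C\sigma_*^{-q}(\log n)^{2q}\le n^2$. Mix each measure, with weight $1/n$, with the uniform distribution on its list. We obtain
\[
\tilde f(y\mid x)=\sum_{j\le J}w_{z(x)j}\,\phi_{\sigma_*}(y-\zeta^*_{z(x)j}),
\]
with $w_{zj}\ge n^{-3}$, $h(\tilde f,f_0)\le3\epsilon_n$, and $\tilde f\ge cn^{-3}$ on $\sY$.

\emph{The likelihood at $\tilde f$.} With probability tending to one, all $Y_i$ lie in $\sY$. On this event $U_i=\{\tilde f(Y_i\mid X_i)/f_0(Y_i\mid X_i)\}^{1/2}\ge n^{-2}$, and so
\[
-\log U_i\le(1-U_i)+8(\log n)(1-U_i)^2 .
\]
This follows from Taylor's theorem when $U_i\ge1/2$ and is immediate otherwise. We have $\E(1-U_i)=h^2(\tilde f,f_0)/2$ and $\E(1-U_i)^2\le h^2(\tilde f,f_0)$. The sum over $i$ of the right side therefore has expected absolute value at most $Cn\epsilon_n^2\log n$. By Markov's inequality, $\Lambda_n(\tilde f)\ge\exp\{-n\epsilon_n^2(\log n)^2\}$ with probability tending to one.

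\emph{The prior event.} Apply Lemma~\ref{lem:encode} with $\delta=n^{-5}$, so that $R\le Cm\log n$. Give each leaf of the code a target equal to $\Delta$ times its value, adding $\Delta$ in the first tree. Require that
\begin{itemize}
\item the trees are those of the code, and each leaf exceeds its target by an amount in $[0,\delta^2/T]$;
\item $\gamma_k\in I_k$ for $k\le mJ$, and $|\zeta_{k(z,j)}-\zeta^*_{zj}|\le\delta$ for all $z,j$;
\item $\sigma_*\le\sigma\le(1+\delta)\sigma_*$.
\end{itemize}
Then $r(x)\in\{z(x)+1\}\Delta+[0,\delta^2]$ for all $x$. For $y\in\sY$,
\[
\log\frac{\phi_{\sigma_*}(y-\zeta^*_{zj})}{\phi_\sigma(y-\zeta_{k(z,j)})}\le q\delta+\frac{C\delta\log n}{\sigma_*^2}\le\frac1{2n}.
\]
Lemma~\ref{lem:encode} gives $f\ge e^{-1/n}\tilde f$ on $\sY$. Hence $\Lambda_n(f)\ge e^{-1}\Lambda_n(\tilde f)$ when all $Y_i\in\sY$.

The negative logarithm of the prior mass of this event is at most
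\[
C\left\{L\log n+LR^\lambda\log n+mJR^\kappa\log n+mJ(\log n)^2+(\sigma_*^{-q}+\log n)\right\}.
\]
The five terms come from the trees, leaves, sticks, atoms and bandwidth, in that order. By \eqref{eq:oracle}, the total is at most $Cn\epsilon_n^2(\log n)^{2q+\kappa+\lambda+2}$. The lemma follows with $K_1=2q+\kappa+\lambda+3$.

\paragraph{Proof of Lemma~\ref{lem:count}.} (i) Any $k+1$ affine functions on $\R^k$ satisfy a nontrivial identity $\sum_ic_i\ell_i\equiv c_*$. Changing all signs if necessary, we may assume either that $c_*<0$, or that $c_*=0$ and some $c_i<0$. It is then impossible to have $\ell_i\ge0$ wherever $c_i>0$ and $\ell_i<0$ wherever $c_i<0$. So no $k+1$ indices are shattered, and Sauer's lemma gives the bound.

(ii) By Cauchy's estimate, the Taylor coefficients at the origin have modulus at most $U$. On $[-1/2,1/2]^k$, the terms of degree at least $p$ in some variable contribute at most $C_kU2^{-p}$. Take $p=\lceil C_k\log(U/\eta)\rceil$ and round the other $p^k$ coefficients to accuracy $\eta/C_k$.

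\paragraph{Proof of Lemma~\ref{lem:lln}.} Let $\bar\chi=\chi-\int\chi\,dH$, $Z(s)=\int_0^s\bar\chi\{\zeta(s')\}\,ds'$ and $\bar w=\E e^{\gamma_1}$. Put $\eta=n^{-a-1}$ and $k_0=\lceil n^3/\eta^2\rceil$. The variable $Z(\Gamma_k)=\sum_{j\le k}e^{\gamma_j}\bar\chi(\zeta_j)$ is a sum of iid centered variables, which have an exponential moment by (P3). By the Bernstein and Markov inequalities, the bounds
\[
|Z(\Gamma_k)|\le\eta k,\qquad|\Gamma_k-k\bar w|\le k\bar w/2,\qquad e^{\gamma_{k+1}}\le\eta k
\]
hold except with probability $Ce^{-c\eta^2k}$. They therefore hold for all $k\ge k_0$ except with probability $e^{-n^2}$. In that case $|Z(s)|\le C(k_0+\eta s)$ for all $s\ge0$. Integration by parts gives
\[
\Big|\sum_k\varpi_k(\rho)\bar\chi(\zeta_k)\Big|=\Big|\int_0^\infty e^{2\rho-se^\rho}Z(s)\,ds\Big|\le C(e^\rho k_0+\eta).
\]
This is at most $n^{-a}$ when $\rho\le-\log(k_0/\eta)$, and $\log(k_0/\eta)\le C_a\log n$.

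\paragraph{Proof of Lemma~\ref{lem:sieve}.} Let $N=\lceil C_0M\rceil$ for a large constant $C_0$. Partition $[-n,n]^q$ into cubes of side $n^{-3}$, and count the complement of $[-n,n]^q$ as one more cell. Apply Lemma~\ref{lem:lln} with $a=4q+2$ to the indicators of these cells, and put $A=\lceil\max(C_a,3)\log n\rceil$. Let $\sS$ be the event that
\begin{itemize}
\item the levels of all the rules in the forest sum to at most $N$;
\item $\sigma^{-q}\le N$ and $\Gamma_N\ge\log n$;
\item none of the exceptional events of Lemma~\ref{lem:lln} occurs for these cells.
\end{itemize}
Below a fixed depth the trees are dominated by subcritical branching processes. The number of rules therefore has an exponential moment, and so does the sum of their levels. The variable $\sigma^{-q}$ has an exponential moment, and $\Pi(\Gamma_N<\log n)\le n\{\E\exp(-e^{\gamma_1})\}^N$. Hence $\Pi(\sS^c)\le Cne^{-cN}+n^Ce^{-n^2}\le e^{-2M}$.

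On $\sS$ we have $\sigma\ge c/n$, so moving an atom within its cube changes its kernel by $O(n^{-2})$ in $L_1$. It follows that $\|\Psi(\rho,\cdot)-H*\phi_\sigma\|_1\le C/n$ for $\rho\le-A$, and so
\begin{equation}
\label{eq:left}
\|\Psi(\rho,\cdot)-\Psi(-A,\cdot)\|_1\le C/n\qquad(\rho\le-A).
\end{equation}
We classify the parameters in $\sS$ by four records.

\emph{(a) The trees.} There are at most $(CP)^{N+T}$ possibilities.

\emph{(b) The positions on the stick.} The common refinement of the trees has at most $(N+1)^T$ cells. On each cell, record $r(x)$ and $r(x)+\log\Gamma_k$ for $k\le N$, truncated to $[-A,A]$ and rounded down to a multiple of $n^{-3}$. Given the trees, this record is determined by the signs of $n^C$ affine functions of the leaf values and $\log\Gamma_1,\ldots,\log\Gamma_N$. These are at most $2N+T$ real variables. By Lemma~\ref{lem:count}(i) there are at most $n^{CN}$ possibilities, however large the variables may be.

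\emph{(c) The first $N$ kernels.} Record each $\phi_\sigma(\cdot-\zeta_k)$, $k\le N$, to accuracy $1/n$ in $L_1(\sY)$. Kernels with $\sigma>n^2$ or $|\zeta_k|>n^3$ are within $1/n$ of zero. The others are covered by a grid in $(\zeta_k,\sigma)$ of polynomial size. There are at most $n^{CN}$ possibilities.

\emph{(d) The middle range.} Record $\Psi$ on $[-A,0]\times\sY$ to uniform accuracy $n^{-2}$. By \eqref{eq:integral} and \eqref{eq:kernel}, $\Psi$ is holomorphic and bounded by $CN$ on the region $|\operatorname{Im}\rho|<1$, $\max_i|\operatorname{Im}y_i|<N^{-1/q}$. Cover the domain by $CAN(\log n)^q$ boxes with sides $1,N^{-1/q},\ldots,N^{-1/q}$, and apply Lemma~\ref{lem:count}(ii) to each. The logarithm of the number of possibilities is at most $CN(\log n)^{2q+3}$.

The total count is as claimed, with $K_2=2q+4$. Now take two parameters with the same records and fix $x$. By (b), either both have $r(x)\ge0$ or both have $r(x)<0$.

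In the first case, \eqref{eq:gumbel} shows that the components beyond $N$ carry weight at most $1/n$. By (b) and \eqref{eq:gumbel}, the first $N$ weights differ by $O(n^{-3})$ each. Record (c) then gives the required bound.

In the second case, \eqref{eq:left} lets us replace $r(x)$ by $\max\{r(x),-A\}$. By (b), these values differ by at most $n^{-3}$. The Lipschitz property of $\Psi$ and record (d) give the required bound.

\paragraph{Proof of Lemma~\ref{lem:capacity}.} Put $R'=R+\ell$, and note that $\log(mJ)\le C\ell$. We again use four records.

\emph{(a)} For each $i$, record whether $\rho_i>R'$. If not, record $\max(\rho_i,-A)$ to accuracy $\epsilon^2$. This contributes $Cm\{\ell+\log(A+R')\}$ to the logarithm of the count.

\emph{(b)} Record each coordinate of $V$ on $[-A,R']$ to uniform accuracy $\epsilon^2/J$. By \eqref{eq:kernel}, each coordinate is holomorphic and bounded by $3$ on $|\operatorname{Im}\rho|<1$. By Lemma~\ref{lem:count}(ii), this contributes $C(A+R')J\ell^2$.

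\emph{(c)} For $i\le m$ and $k\le N$, record $\rho_i+\log\Gamma_k$, truncated at $\pm\log(N/\epsilon^2)$ and rounded to accuracy $\epsilon^2/N$. By Lemma~\ref{lem:count}(i), this contributes $C(m+N)\ell$.

\emph{(d)} For $k\le N$, record $\chi(\zeta_k)$ to accuracy $\epsilon^2$ in $\ell_1$. We have $\chi_l(\zeta)=\E\,\xi_l(\zeta+\sigma Z)$ for a standard normal vector $Z$. Hence $\chi$ is $\epsilon^{-C}$-Lipschitz in $(\zeta,\sigma)\in\R^q\times[0,\infty)$. Its $\ell_1$ norm is at most $\Pr(\zeta+\sigma Z\in[0,1]^q)$, which is at most $\epsilon^2$ if $\sigma>\epsilon^{-2}$ or $|\zeta|>\epsilon^{-4}$. This record therefore contributes $CN\ell$.

These contributions sum to at most \eqref{eq:capacity}. The function $V$ is 1-Lipschitz into $\ell_1$. If $\rho_i\le R'$, records (a) and (b) together with \eqref{eq:flat} therefore determine $V(\rho_i)$ within $C\epsilon^2$. If $\rho_i>R'$, then $\Gamma_N\ge e^{-R}$ by hypothesis. By \eqref{eq:gumbel}, the components beyond $N$ carry weight at most $e^{-1/\epsilon}\le\epsilon^2$, and records (c) and (d) determine $V(\rho_i)$ within $C\epsilon^2$. This completes the proof.

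\end{document}
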